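\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\renewcommand{\hat}{\widehat}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1.}}
\DeclareMathOperator{\sign}{sign}

\title{A short proof of fast-rate online risk bounds under sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study online convex optimization on the $\ell_1$-ball with i.i.d.\ losses. Gaillard and Wintenberger showed that their algorithm SABOA adapts to the sparsity of the optima and to the \L ojasiewicz exponent $\beta$ of the risk. We give a short, self-contained proof for the same algorithm under the same assumptions. Each component of the comparator is analyzed at a learning rate proportional to its weight. The excess risks of consecutive sessions then obey a linear recursion with ratio $1/2$, from which the theorem follows. We also show that the original statement omits a factor, bounded for fixed $\beta<1$ and logarithmic in the horizon for $\beta=1$, that no algorithm can do without.
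\end{abstract}

\maketitle

\section{Introduction}

Let $\ell_1,\ell_2,\dots$ be i.i.d.\ convex loss functions on $\R^d$, and let $\E_{t-1}$ denote the expectation given $\ell_1,\dots,\ell_{t-1}$. Before seeing $\ell_t$, a learner picks a point $\hat\theta_{t-1}\in\cB_1$, where $\cB_r:=\{\theta\in\R^d:\|\theta\|_1\le r\}$. Its performance after $T$ rounds is the average excess risk
\[
 R_T:=\frac1T\sum_{t=1}^T\Delta(\hat\theta_{t-1}),
 \qquad\text{where}\quad
 \Delta(\theta):=\E[\ell_1(\theta)]-\min_{\theta'\in\cB_1}\E[\ell_1(\theta')].
\]
The set $\Theta^*$ of minimizers of $\Delta$ over $\cB_1$ is compact and convex, and need not be a singleton. Suppose that $\Theta^*\subseteq\cB_{1-\gamma}$ for some $\gamma\in[0,1]$, and that its points have at most $d_0\in\{1,\dots,d\}$ non-zero coordinates. The main theorem of Gaillard and Wintenberger \cite[Theorem~3.4]{GW18} concerns an efficient algorithm called SABOA. Under Assumptions (A1--3) below, whose parameters are $G,\alpha,\beta,\mu$, it bounds $R_T$ with probability $1-e^{-x}$ at the rate
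\begin{equation}\label{eq:rate}
 \left(\frac{\ln d+\ln\ln(GT)+x}{T}
 \left(\frac1\alpha+\frac{G^2d_\gamma}{\mu}\right)\right)^{\frac1{2-\beta}},
 \qquad\text{where}\quad d_\gamma:=d_0^2\wedge\frac{d_0}{\gamma^2}\ge1 .
\end{equation}
The algorithm knows none of $\alpha,\beta,\mu,\gamma,d_0$. Our purpose is to prove this theorem simply.\footnote{The symbol $\lesssim$ hides universal constants. As in \cite{GW18}, we assume $4G/3\ge1$. We fix $T\ge4$, so that $\ln\ln(GT)>0$. The degenerate case $\Theta^*=\{0\}$ is read with $d_0=1$.}

\head{Related work}
Fast sparse rates for strongly convex risks were obtained in \cite{ANW12,SWL14,GW17}. Later multistage methods \cite{JKT20,IBJP22} rely on other algorithms and other assumptions. SABOA restarts an aggregation rule, a version of BOA \cite{W17} and Squint \cite{KvE15}, on sessions of doubling length. The adaptation of Squint to a Bernstein exponent is proved in \cite{KGvE16}, and BOA is studied under stochastic exp-concavity in \cite{W21}. These two analyses of aggregation compete with one of the experts, whereas the optimum is usually not among the experts of SABOA.

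The only proof of \eqref{eq:rate} that we know of is the original one. It imports a regret bound for BOA, optimizes it into a square-root form, and linearizes it again. It then applies two martingale inequalities from earlier papers and optimizes a second time. Three lemmas compare a pseudo-metric, the averaging accelerability, with the usual norms. Finally, an induction with a tuned radius and a tuned exponent shows that the grids approach $\Theta^*$ in this pseudo-metric.

Several of our ingredients are borrowed. From \cite{GW18} we take the algorithm, the decomposition of an optimum as $(1-\epsilon)u+\epsilon v$ with $u$ in the grid, and the choice of $u$ by thresholding. The potential argument is that of \cite{KvE15}. A single exponential moment with a quadratic correction is used in \cite{KGvE16}. Trading an exponent for an additive slack is the idea behind the central condition of \cite{vE15}.

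\head{Contributions and outline}
Section~\ref{sec:finite} recalls the potential bound for a finite grid. Section~\ref{sec:ball} derives the theorem from it, using no outside result. Three changes shorten the argument.
\begin{itemize}
\item[--] We apply the potential bound to $u$ at rate $(1-\epsilon)\eta$ and to $v$ at rate $\epsilon\eta$, and add the two inequalities. Missing the optimum then costs $O(\eta G^2\epsilon^2)$ per round. No square-root bound is formed, and one use of Markov's inequality gives the risk bound (Proposition~\ref{prop:grid}).
\item[--] One direct verification shows that $\epsilon$ can be taken proportional to a Euclidean error (Lemma~\ref{lem:threshold}). It replaces the three lemmas on the pseudo-metric.
\item[--] As the cost is quadratic in $\epsilon$, \L ojasiewicz's inequality bounds it by half the cumulative excess risk of the previous session, plus the target rate. The tuned induction on distances becomes a geometric series (Theorem~\ref{thm:main}).
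\end{itemize}

One correction to the statement is necessary. We obtain the rate \eqref{eq:rate} with a universal constant on each session, which is also what the argument of \cite{GW18} arrives at. Summing over the sessions costs a factor of order $\ln T\wedge(1-\beta)^{-1}$. This agrees with the rate announced up to logarithms in the introduction of \cite{GW18}, but the factor is absent from the display of their Theorem~3.4. Proposition~\ref{prop:lower} shows that without it the display fails at $\beta=1$, for every algorithm.

\section{Aggregation over a finite grid}\label{sec:finite}

We write $\nabla\ell_t$ for a fixed measurable choice of subgradient. The first two assumptions of \cite{GW18} are the following.
\begin{itemize}
\item[(A1)] \emph{Bounded gradients.} Almost surely, $\|\nabla\ell_t(\theta)\|_\infty\le G$ for all $\theta\in\cB_1$.
\item[(A2)] \emph{Weak exp-concavity.} For some $\alpha>0$ and $\beta\in[0,1]$, and all $\theta,\theta'\in\cB_1$,
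\[
 \E[\ell_t(\theta)-\ell_t(\theta')]\le\E\big[r-(\alpha r^2)^{1/\beta}\big],
 \qquad\text{where}\quad r=\nabla\ell_t(\theta)^\top(\theta-\theta').
\]
\end{itemize}
For $\beta=0$, the power $z^{1/\beta}$ is its limit as $\beta\downarrow0$, and $z^0=1$. The linearized regret
\[
 r_t(\theta):=\nabla\ell_t(\hat\theta_{t-1})^\top(\hat\theta_{t-1}-\theta)
\]
is affine in $\theta$. By (A1), we have $|r_t|\le2G$ and $\Delta\le2G$ on $\cB_1$.

\begin{algorithm}[ht]
\caption{Squint/BOA with a uniform prior, as used by SABOA}\label{alg:boa}
\textbf{Input:} a finite grid $\Theta_0\subset\cB_1$, the horizon $T$, and $E=4G/3\ge1$.\\
\textbf{Initialization:} $J=\lfloor\ln(ET^2)\rfloor$, $\eta_j=e^{-j}/E$ and $W_0(u,j)=1$ for $u\in\Theta_0$, $1\le j\le J$.\\
At round $t=1,2,\dots$, predict and then update by
\[
 \hat\theta_{t-1}=\frac{\sum_{u,j}\eta_jW_{t-1}(u,j)\,u}{\sum_{u,j}\eta_jW_{t-1}(u,j)},
 \qquad
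 W_t(u,j)=W_{t-1}(u,j)\,e^{\eta_jr_t(u)-\eta_j^2r_t(u)^2}.
\]
\end{algorithm}

Let $K\ge2$ be an upper bound on the size of the grid, and set $a:=e\ln(KJ)$. We need a single property of Algorithm~\ref{alg:boa}, proved in Appendix~\ref{app:potential}.

\begin{lemma}\label{lem:potential}
Under \textup{(A1)}, for all $n\le T$, $u\in\Theta_0$ and $\lambda\in[0,1/E]$,
\[
 \lambda\sum_{t=1}^nr_t(u)\le a+\lambda^2\sum_{t=1}^nr_t(u)^2 .
\]
\end{lemma}

The rate $\lambda$ belongs to the analysis. It may be arbitrarily small and may differ from one expert to another.

\section{Sparse risk bounds in the unit \texorpdfstring{$\ell_1$}{l1}-ball}\label{sec:ball}

\subsection{Risk bound for a fixed grid}

Following \cite{GW18}, we measure how well a grid approximates a point $\theta^*$ by a number $\epsilon\in[0,1]$ such that
\begin{equation}\label{eq:cover}
 \|\theta^*-(1-\epsilon)u\|_1\le\epsilon\qquad\text{for some $u$ in the grid.}
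\end{equation}

\begin{proposition}\label{prop:grid}
Assume \textup{(A1--2)}. Let $\Theta_0$ contain the $2d$ corners of $\cB_1$ and satisfy \eqref{eq:cover} for some $\theta^*\in\Theta^*$. Let $n\le T$, $x>0$, $\rho>0$ and $0<\eta\le\frac1{4G}\wedge\frac{\alpha\rho^{1-\beta}}6$. Then, with probability at least $1-e^{-x}$, Algorithm~\ref{alg:boa} satisfies
\[
 \sum_{t=1}^n\Delta(\hat\theta_{t-1})\le n\rho+\frac{2a+x}{\eta}+12\,n\eta G^2\epsilon^2 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:grid}. The free parameter $\rho$ will be set to the rate we aim for.

\subsection{Fast rate with restarts}

The last assumption of \cite{GW18} turns a small excess risk into a small distance to $\Theta^*$. Its exponent $\beta$ is the one in (A2).
\begin{itemize}
\item[(A3)] \emph{\L ojasiewicz's inequality.} For some $\mu\in(0,1]$ and all $\theta\in\cB_1$,
\[
 \mu\min_{\theta^*\in\Theta^*}\|\theta-\theta^*\|_2^2\le\Delta(\theta)^\beta .
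\]
\end{itemize}

\head{The grids}
For $\bar\theta\in\cB_1$ and $i\ge0$, let $\Theta_i(\bar\theta)\subset\cB_1$ consist of
\begin{itemize}
\item[--] the $2d$ corners of $\cB_1$;
\item[--] the hard truncations $[\bar\theta]_k$, $1\le k\le d$, which keep $k$ coordinates of largest absolute value;
\item[--] for $\tau\in\{2^{-k}:0\le k<i\}$ and $s\in\{1,2,4,\dots,2^{\lfloor\log_2d\rfloor},d\}$, the dilated soft thresholds
\begin{equation}\label{eq:soft}
 u=\big((\|w\|_1+2s\tau)\wedge1\big)\frac{w}{\|w\|_1},
 \qquad\text{where}\quad w_k=\sign(\bar\theta_k)(|\bar\theta_k|-\tau)_+ ,
\end{equation}
with $u=0$ if $w=0$.
\end{itemize}
These are the grids of \cite[Appendix~C.7]{GW18}. We use them only through the next lemma, proved in Appendix~\ref{app:threshold}.

\begin{lemma}\label{lem:threshold}
Let $\theta^*\in\Theta^*$, $\bar\theta\in\cB_1$ and $\delta\ge\max\{\|\bar\theta-\theta^*\|_2,2^{-i}\}$. Then $\Theta_i(\bar\theta)$ satisfies \eqref{eq:cover} with $\epsilon=1\wedge16\sqrt{d_\gamma}\,\delta$.
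\end{lemma}

\begin{algorithm}[ht]
\caption{SABOA \cite{GW18}}\label{alg:saboa}
\textbf{Initialization:} $\bar\theta^{(-1)}=0$.\\
In session $i=0,1,\dots$, made of the rounds $I_i=\{t\le T:2^i\le t<2^{i+1}\}$:\\
\quad-- run Algorithm~\ref{alg:boa} afresh on the grid $\Theta_i(\bar\theta^{(i-1)})$;\\
\quad-- let $\bar\theta^{(i)}$ be the average of the predictions $\hat\theta_{t-1}$, $t\in I_i$.
\end{algorithm}

\head{The risk bound}
Algorithm~\ref{alg:saboa} has $N:=1+\lfloor\log_2T\rfloor$ sessions, and each grid has at most $K:=3d+N(2+\log_2d)$ points. For $x>0$, define
\[
 L:=2a+\ln N+x,\qquad
 C:=\frac1\alpha+\frac{G^2d_\gamma}{\mu},\qquad
 \rho(n):=\Big(\frac{CL}{n}\Big)^{\frac1{2-\beta}} .
\]
Since $J,N\lesssim\ln(GT)$, we have $L\lesssim\ln d+\ln\ln(GT)+x$. Hence $\rho(T)$ is at most a universal constant times \eqref{eq:rate}.

\begin{theorem}\label{thm:main}
Assume \textup{(A1--3)} and let $x>0$. With probability at least $1-e^{-x}$, SABOA with $E=4G/3\ge1$ satisfies
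\begin{equation}\label{eq:session}
 X_i:=\sum_{t\in I_i}\Delta(\hat\theta_{t-1})\lesssim2^i\rho(2^i)\qquad\text{for all }0\le i<N,
\end{equation}
and consequently
\begin{equation}\label{eq:total}
 R_T\lesssim\Big(\ln T\wedge\frac1{1-\beta}\Big)\rho(T).
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:main}, inserts Lemma~\ref{lem:threshold} into Proposition~\ref{prop:grid} to get $X_i\le\frac12X_{i-1}+O(2^i\rho(2^i))$. We end the section with two comments on the statement.

\emph{The averaged estimator.} The last complete session has more than $T/4$ rounds. By \eqref{eq:session} and convexity, its average has excess risk $\lesssim\rho(T)$, uniformly in $\beta\in[0,1]$.

\emph{The leading factor.} For each fixed $\beta<1$, Inequality~\eqref{eq:total} is the bound \eqref{eq:rate} up to a constant. Near $\beta=1$, the factor is needed and is optimal up to $\ln\ln T$. This follows from a classical Bayesian argument (see \cite{V01}), given in Appendix~\ref{app:lower}. It plays no part in the proof of the theorem.

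\begin{proposition}\label{prop:lower}
Let $d=d_0=G=1$, $\gamma=0$, $\alpha=\mu=1/4$ and $1-1/\ln T\le\beta\le1$. Suppose that an algorithm guarantees $R_T\le\kappa\rho(T)$ with probability $1-e^{-x}$, for all $x>0$ and all distributions satisfying \textup{(A1--3)} with these parameters. Then $\kappa\gtrsim\ln T/\ln\ln T$.
\end{proposition}

\section*{Conclusion}

The risk bound of SABOA follows from a potential inequality, one exponential moment per session, and an elementary property of thresholding. The recursion involves only excess risks, so the nearest optimum may change freely between sessions. The sparsity enters only through Lemma~\ref{lem:threshold}. A grid of comparable size with a better constant in that lemma would therefore improve the factor $d_0^2$ paid on the boundary of the ball, with no other change to the proof.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:potential}}\label{app:potential}

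We have $e^{y-y^2}\le1+y$ for $y\ge-3/5$. Indeed, $\ln(1+y)-y+y^2$ has derivative $y(1+2y)/(1+y)$ and is non-negative at $-3/5$ and at $0$. This applies to $y=\eta_jr_t(u)$, because $|y|\le3/(2e)<3/5$.

The choice of $\hat\theta_{t-1}$ gives $\sum_{u,j}W_{t-1}(u,j)\,\eta_jr_t(u)=0$. Hence $\sum_{u,j}W_t(u,j)$ is non-increasing in $t$, and $W_n(u,j)\le KJ$. In other words,
\[
 \eta_j\sum_{t=1}^nr_t(u)\le\ln(KJ)+\eta_j^2\sum_{t=1}^nr_t(u)^2 .
\]
If $\lambda\ge\eta_J$, pick $j$ with $\eta_j\le\lambda\le e\eta_j$ and multiply by $\lambda/\eta_j$. Otherwise $\lambda\le e/(ET)^2$, and $\lambda\sum_tr_t(u)\le2GT\lambda\le e\le a$. \qed

\subsection{Proof of Proposition~\ref{prop:grid}}\label{app:grid}

By \eqref{eq:cover}, $\theta^*=(1-\epsilon)u+\epsilon v$ for some $v\in\cB_1$. Thus $r_t^*:=r_t(\theta^*)=(1-\epsilon)r_t(u)+\epsilon r_t(v)$. Apply Lemma~\ref{lem:potential} to $u$ with $\lambda=(1-\epsilon)\eta$, and to the corners with $\lambda=\epsilon\eta$. Since $v$ is a convex combination of corners, we get
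\[
 (1-\epsilon)\eta\sum_{t=1}^nr_t(u)\le a+\eta^2\sum_{t=1}^n\big(r_t^*-\epsilon r_t(v)\big)^2,
 \qquad
 \epsilon\eta\sum_{t=1}^nr_t(v)\le a+4n\eta^2G^2\epsilon^2 .
\]
Add these inequalities and use $(r_t^*-\epsilon r_t(v))^2\le2(r_t^*)^2+8G^2\epsilon^2$. With $y_t:=\eta r_t^*$, this gives
\begin{equation}\label{eq:path}
 \sum_{t=1}^n(y_t-2y_t^2)\le2a+12n\eta^2G^2\epsilon^2 .
\end{equation}

Let $m_t:=\E_{t-1}[y_t-6y_t^2]$. As $|y_t|\le1/2$, we have $|2y_t^2-y_t|\le2|y_t|\le1$. The bound $e^z\le1+z+z^2$ for $|z|\le1$ then yields
\[
 \E_{t-1}\big[e^{2y_t^2-y_t}\big]\le1-m_t\le e^{-m_t}.
\]
So $\exp\sum_{t\le n}(m_t-y_t+2y_t^2)$ has expectation at most $1$. By Markov's inequality and \eqref{eq:path}, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:mean}
 \sum_{t=1}^nm_t\le2a+x+12n\eta^2G^2\epsilon^2 .
\end{equation}

Finally, $\rho^{1-\beta}z\le\rho+z^{1/\beta}$ for all $z\ge0$: the first term suffices if $z\le\rho^\beta$, and the second otherwise. Taking $z=\alpha(r_t^*)^2$ and using (A2) and $6\eta\le\alpha\rho^{1-\beta}$, we obtain
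\[
 \Delta(\hat\theta_{t-1})\le\rho+\E_{t-1}\big[r_t^*-6\eta(r_t^*)^2\big]=\rho+\frac{m_t}{\eta}.
\]
Sum over $t$ and apply \eqref{eq:mean}. \qed

\subsection{Proof of Lemma~\ref{lem:threshold}}\label{app:threshold}

If $\epsilon=1$, any $u$ works. Assume therefore that $\epsilon=16\sqrt{d_\gamma}\,\delta<1$. In particular $2^{-i}\le\delta<1$.

\emph{Case $d_\gamma=d_0/\gamma^2$.} The point $u=[\bar\theta]_{d_0}$ is a $d_0$-sparse vector nearest to $\bar\theta$ in Euclidean norm, so $\|u-\theta^*\|_2\le2\delta$. As $u-\theta^*$ is $2d_0$-sparse, $\|u-\theta^*\|_1\le2\sqrt{2d_0}\,\delta\le\gamma\epsilon$. Hence
\[
 \|\theta^*-(1-\epsilon)u\|_1\le(1-\epsilon)\|\theta^*-u\|_1+\epsilon\|\theta^*\|_1\le\gamma\epsilon+\epsilon(1-\gamma)=\epsilon .
\]

\emph{Case $d_\gamma=d_0^2$.} Take $u$ and $w$ as in \eqref{eq:soft} with $\tau\in[\delta,2\delta]$ and $s\in[d_0,2d_0]$, so that $2s\tau\le\epsilon/2$. Since $\|\bar\theta-\theta^*\|_\infty\le\tau$, each $w_k$ lies between $0$ and $\theta^*_k$, within $2\tau$ of $\theta_k^*$. Therefore
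\[
 \|\theta^*\|_1-\|w\|_1=\|\theta^*-w\|_1\le2s\tau\le\epsilon/2 .
\]
This proves \eqref{eq:cover} if $w=0$. Otherwise it shows that $\|\theta^*\|_1\le\|u\|_1\le\|w\|_1+\epsilon/2$. Write $(1-\epsilon)u=cw$ with $c>0$. If $c\le1$, then $cw$ also lies between $0$ and $\theta^*$ in each coordinate, so
\[
 \|\theta^*-cw\|_1=\|\theta^*\|_1-(1-\epsilon)\|u\|_1\le\epsilon\|\theta^*\|_1\le\epsilon .
\]
If $c>1$, then $\|\theta^*-cw\|_1\le\|\theta^*-w\|_1+\|cw\|_1-\|w\|_1\le\epsilon/2+\epsilon/2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Set $b:=3\cdot2^{12}$ and $X_{-1}:=0$. Fix $i<N$, and write $n=2^i$ and $\rho=\rho(n)$. We claim that, with probability at least $1-e^{-x}/N$,
\begin{equation}\label{eq:recursion}
 X_i\le\tfrac12X_{i-1}+(b+2)\,n\rho .
\end{equation}
Note that $C\ge G^2$ and $L\ge4$, so $CL\ge4G^2\ge1$. It follows that $\rho\ge1/n$ and $\rho(1)\ge2G$.

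If $\rho\ge2G$, then \eqref{eq:recursion} holds because $\Delta\le2G$. This covers $i=0$. Otherwise, put
\[
 \eta:=\frac{\rho^{1-\beta}}{bC}=\frac{L}{bn\rho}.
\]
This rate is allowed in Proposition~\ref{prop:grid}, since $\rho^{1-\beta}\le2G$ and $C\ge\max\{G^2,1/\alpha\}$.

Condition on the sessions before $i$. The grid is then fixed, and the remaining losses are still i.i.d. Let $\theta^*$ be the Euclidean projection of $\bar\theta^{(i-1)}$ on $\Theta^*$, and set
\[
 q:=\rho+\frac{2X_{i-1}}n,\qquad\delta:=\sqrt{q^\beta/\mu}.
\]
Convexity gives $\Delta(\bar\theta^{(i-1)})\le q$, so $\|\bar\theta^{(i-1)}-\theta^*\|_2\le\delta$ by (A3). Also $\delta\ge1/n$, because $q\ge1/n$ and $\mu\le1$. By Lemma~\ref{lem:threshold}, the grid satisfies \eqref{eq:cover} with $G^2\epsilon^2\le2^8Cq^\beta$. Since $\rho\le q$,
\[
 12\eta G^2\epsilon^2\le\frac{12\cdot2^8}{b}\,\rho^{1-\beta}q^\beta\le\frac q4 .
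\]
The session has at most $n$ rounds. Proposition~\ref{prop:grid}, with $x+\ln N$ in place of $x$, thus gives
\[
 X_i\le n\rho+\frac L\eta+\frac{nq}4=\frac12X_{i-1}+\Big(b+\frac54\Big)n\rho
\]
with the required probability. This proves the claim.

With probability at least $1-e^{-x}$, Inequality~\eqref{eq:recursion} holds for all $i<N$. As $n\rho(n)$ is non-decreasing in $n$, unrolling it gives $X_i\le2(b+2)\,2^i\rho(2^i)$, which is \eqref{eq:session}. More precisely, $n\rho(n)$ is proportional to $n^{(1-\beta)/(2-\beta)}$, and $2^{N-1}\le T$. Hence
\[
 R_T=\frac1T\sum_{i<N}X_i
 \le2(b+2)\,\rho(T)\sum_{k<N}2^{-k(1-\beta)/2}
 \le2(b+2)\Big(N\wedge\frac4{1-\beta}\Big)\rho(T),
\]
where the last step uses $1-2^{-z}\ge z/2$ on $[0,1]$. This is \eqref{eq:total}. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $\ell_t(\theta)=(\theta-Y_t)^2/4$, where $Y_t=1$ with probability $p$ and $Y_t=-1$ otherwise. Then (A1) holds with $G=1$. The optimum is $\theta^*=2p-1$, and $\Delta(\theta)=(\theta-\theta^*)^2/4\le1$, which gives (A3). In the notation of (A2), we have $\ell_t(\theta)-\ell_t(\theta')=r-(\theta-\theta')^2/4$ and $r^2/4\le(\theta-\theta')^2/4\le1$. So (A2) holds too.

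Draw $p$ uniformly from $[0,1]$. After $m$ observations, the number $k$ of ones is uniform on $\{0,\dots,m\}$, and the posterior law of $p$ is $\mathrm{Beta}(k+1,m-k+1)$. The expected posterior variance is therefore
\[
 \frac1{m+1}\sum_{k=0}^m\frac{(k+1)(m-k+1)}{(m+2)^2(m+3)}=\frac1{6(m+2)} .
\]
Now $\Delta(\hat\theta_m)=\big((1+\hat\theta_m)/2-p\big)^2$ is the squared error of an estimator of $p$, so its mean is at least this quantity. Summing over $m<T$, we find a value of $p$ for which $\E[TR_T]\ge\frac16\ln(T/2)$.

On the other hand, $C=8$ and $T^{1-\beta}\le e$, so $T\rho(T)\le8eL\lesssim\ln\ln T+x$. Integrating the assumed tail bound over $x$ gives $\E[TR_T]\lesssim\kappa\ln\ln T$. The two estimates together prove the proposition. \qed

\end{document}
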